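# Linear and Second-Order Cone Regularizers Cannot Escape the Slow Rate: A General Lower Bound and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum regularized likelihood estimators satisfy prediction bounds of order $n^{-1/2}$ without restricted eigenvalue conditions. This rate is known to be unimprovable for coordinate-separable penalties, but a regularizer can also be tailored to the design. We derive an unconditional lower bound in Kullback–Leibler loss for convex regularizers assembled from low-dimensional convex functions, linear maps, latent variables, and a nuclear norm. These include all regularizers that can be written as linear or second-order cone programs. In linear regression, and in every canonical generalized linear model, we construct a design on which all such regularizers of polynomial size have average loss at least $n^{-1/2-\varepsilon}$, even with oracle tuning. In the linear case, subset selection attains $n^{-0.65}\log n$ on the same targets. We also show that, for rank-one tensors, no regularizer of this kind improves on the nuclear norm of a balanced unfolding by more than logarithmic factors.

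## 1. Introduction

### 1.1. Overview

The lasso predicts at the rate $\|\Lambda^*\|_1\sqrt{\log p/n}$ on every normalized design. Zhuang & Lederer (2017) showed that such *penalty bounds*, also called slow rates, hold for maximum regularized likelihood estimators (MRLEs) in great generality. They conjectured that these bounds are essentially optimal and that counterexamples to fast rates exist well beyond linear regression.

For sparse targets, such a claim must refer to a restricted class of estimators. Indeed, best subset selection attains the fast rate $k\log p/n$ for $k$-sparse linear regression on every design. The question is therefore whether a regularizer that can be written down and optimized efficiently can beat the penalty bound.

The classical counterexamples do not answer this question, because they concern coordinate-separable penalties. A statistician who has seen the design may precondition it, add derived features, or introduce latent groups. This freedom matters: for bounded sparsity, a second-order cone program of polynomial size attains the rate $n^{-2/3}$, up to logarithms, on *every* design (Lemma 1).

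We show that there is nevertheless a design that defeats all linear and second-order cone regularizers of polynomial size at once. No conjecture from complexity theory is involved.

Section 2 contains the general lower bound, Section 3 its applications, and Section 4 a discussion. Appendix A proves the general result, Appendix B the applications, and Appendix C the probabilistic estimates. Appendix D lists notation and the standard facts we use.

### 1.2. Related Literature

Lower bounds at the slow rate were obtained for the lasso by Foygel & Srebro (2011) and Dalalyan et al. (2017). The closest statistical result is that of Zhang et al. (2017), who treat all coordinate-separable penalties, including local minima of non-convex ones, with 2-sparse targets. Kelner et al. (2021, 2022) show that penalties $\|S\Lambda\|_1$, with $S$ adapted to the covariance of a Gaussian design, can require polynomially many samples for very sparse targets. These results do not allow latent variables. In particular, they do not cover the lasso on an enlarged dictionary, whose power is studied by Kelner et al. (2023).

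Celentano & Montanari (2022) treat general convex penalties, but for independent Gaussian designs and at the level of constant factors. Hardness results for general algorithms rest on unproven complexity assumptions (Zhang et al., 2014; Gupte et al., 2024; Buhai et al., 2024). For tensors, Mu et al. (2014) and Oymak et al. (2015) show that certain combinations of norms are suboptimal, and Mu et al. propose the balanced unfolding as a remedy.

Our method comes from the theory of extended formulations. That a small program yields a factorization of a slack function is due to Yannakakis (1991) and Gouveia et al. (2013). Testing such factorizations against low-degree functions appears in Chan et al. (2016) and, for random instances, in Brown-Cohen & Raghavendra (2020). The closest geometric results are those of Fawzi (2021) and Song & Parrilo (2023), who use hypercontractivity to limit approximations of the semidefinite cone. Small pairwise correlations are a familiar source of hardness for statistical queries (Feldman et al., 2017). The statistical cost of relaxing a convex set was put forward by Chandrasekaran & Jordan (2013).

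### 1.3. Our Contribution

Theorem 1 converts a tail condition on a family of targets into a lower bound for all convex regularizers of a given size.

Theorem 2 is the main result. It constructs a family of *sparse* targets that satisfies this condition. As far as we know, it is the first unconditional proof that design-dependent linear and second-order cone regularizers of polynomial size cannot attain fast rates. It matches the penalty bound up to a factor $n^{\varepsilon}$ and logarithms. Within this class of regularizers, it supplies the conjectured counterexamples for every canonical generalized linear model.

Theorem 3 determines, up to logarithms, the best rate of these regularizers for rank-one tensors, with and without nuclear norm terms.

## 2. General Theory

We consider a natural exponential family with densities $\exp\{y\theta-a(\theta)\}$, where $a$ is finite near zero and $a''(0)>0$. The responses $y_1,\dots,y_n$ are independent with natural parameters $(X\Lambda^*)_i$, where $X\in\mathbb R^{n\times p}$ is fixed. Linear, logistic, and Poisson regression are examples. With $f_\Lambda$ the joint density, the Kullback–Leibler loss is
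$$d(\Lambda):=\mathbb E_{\Lambda^*}\log\frac{f_{\Lambda^*}(y)}{f_\Lambda(y)} .$$
In the Gaussian case $a(\theta)=\theta^2/2$, it equals $\|X(\Lambda-\Lambda^*)\|_2^2/2$. The loss is not divided by $n$, so the slow rate corresponds to $d\approx\sqrt n$.

An MRLE with regularizer $u$ and tuning parameter $r>0$ is any
$$\widehat\Lambda\in\operatorname*{argmin}_{\Lambda\in\mathbb R^p}\{-\log f_\Lambda(y)+r\,u(\Lambda)\}$$
with finite objective value. We measure the complexity of $u$ by the size of a program that defines it.

**Definition 1.** A function $u:\mathbb R^p\to(-\infty,\infty]$ is *$(M,b,q)$-representable* if
$$u(\Lambda)=\inf_{\gamma}\Big\{\sum_{i=1}^M u_i\big(A_i(\Lambda,\gamma)\big)+\|A_0(\Lambda,\gamma)\|_*\Big\}.\tag{1}$$
Here $\gamma$ ranges over a Euclidean space of any dimension, $A_1,\dots,A_M$ are linear maps into $\mathbb R^b$, and the $u_i:\mathbb R^b\to(-\infty,\infty]$ are convex. The map $A_0$ is linear into matrices with $q$ rows and any number of columns. For $q=0$, the nuclear norm is absent. For $q\ge1$, we require $u_i\geq 0$ and $u_i(0)=0$.

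All ingredients may depend on $X$, and the $u_i$ need not be computable. Since the $u_i$ can be indicator functions, constraints are allowed.

- A linear program with $M$ constraints is $(M+1,1,0)$-representable. This covers the weighted, fused, generalized, and preconditioned lasso, the slope estimator, and the lasso on any dictionary of polynomial size.
- A second-order cone splits into three-dimensional cones. Hence $b=3$ covers the group lasso with overlapping or latent groups, the elastic net, and the $k$-support norm. It also covers exponential and power cones.
- The nuclear term covers the trace lasso $\|X\operatorname{diag}(\Lambda)\|_*$. Through block-diagonal matrices, it also covers sums and infimal convolutions of nuclear norms.

The targets that are hard for such regularizers are described next. We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation under the uniform distribution on a finite set $\mathcal X$.

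**Definition 2.** Let $(\mu_x)_{x\in\mathcal X}$ be vectors in $\mathbb R^N$ with $\|\mu_x\|_2^2=N$, and let $\kappa\ge1$. The family is *$(\kappa,\delta)$-spread* if
$$\mathbb P_x\big(|\langle z,\mu_x\rangle|>\kappa\big)\le\delta\qquad\text{for all unit vectors }z .$$
We also set $\tau_0:=0$ and, for $q\ge1$,
$$\tau_q:=\sup\ \mathbb E_x\Big\|\sum_{j=1}^N\mu_{x,j}V_j\Big\|_{\rm op}.$$
The supremum is over matrices $V_1,\dots,V_N$ with $q$ rows such that $\sum_jV_jV_j^\top\preceq I$ and $\sum_jV_j^\top V_j\preceq I$.

In the following theorem, $X$ consists of $m$ copies of a matrix $Z\in\mathbb R^{N\times p}$ and any number of zero rows. We write $\mu(\Lambda):=\sqrt m\,Z\Lambda$.

**Theorem 1 (lower bound).** *There are $c,C>0$, depending only on the exponential family, such that the following holds. Assume that $m\ge CN$ or that the family is Gaussian. Let $(\Lambda_x)_{x\in\mathcal X}$ be parameters such that the vectors $\mu_x:=\mu(\Lambda_x)$ are $(\kappa,\delta)$-spread with*
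$$\delta\le\frac1{1000\,bMN^2},$$
*and set*
$$K:=b\kappa\sqrt{\log(3bMN)}+\tau_q .$$
*Then, for every $(M,b,q)$-representable $u$, there is an $x\in\mathcal X$ with the following property. Under $\Lambda^*=\Lambda_x$, with probability at least $1-CK^2\log^2(3N)/N$, every MRLE for every $r>0$ satisfies*
$$d(\widehat\Lambda)\ge \frac{cN}{K^2}.$$

The conclusion is simultaneous in $r$, so it covers cross-validation and tuning by an oracle that knows $\Lambda^*$. The regularizer may be chosen with full knowledge of the design and of the family of targets. When $K$ is small, the loss is close to $N$, the order obtained without any regularization.

The proof rests on one geometric fact. If a sublevel set of $u$ contains approximations of all members of a spread family, then it is very wide in the direction of the noise, and the estimator overfits.

## 3. Examples

### 3.1. Sparse Linear and Generalized Linear Regression

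**Theorem 2 (sparse regression).** *Fix the exponential family, $\varepsilon\in(0,1/10)$, and $J\ge1$. There are $s$ and $n_0$ such that for every $n\ge n_0$, there is a design $X\in[-1,1]^{n\times p}$ with $p\le n^{s}$ and the following property. Let $u$ be $(M,b,q)$-representable with*
$$M\le n^{(\varepsilon/32)\log\log n},\qquad b\le n^{\varepsilon/8},\qquad q\le n^J .$$
*Then there is a target with*
$$\|\Lambda^*\|_0\le n^{0.35},\qquad\|\Lambda^*\|_1\le1$$
*such that, with probability at least $1-n^{-1/4}$, every MRLE for every $r>0$ satisfies*
$$\frac1n\,d(\widehat\Lambda)\ge n^{-1/2-\varepsilon}.$$

The permitted size $M$ eventually exceeds every fixed polynomial in $n$ and $p$. For linear regression on this design, the worst-case errors over these targets compare as follows.

| Estimator | $d(\widehat\Lambda)/n$ |
|---|---|
| Best subset selection | $O(n^{-0.65}\log n)$ |
| Lasso, by the penalty bound | $O(n^{-1/2}\sqrt{\log n})$ |
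| Any regularizer in Theorem 2, with oracle tuning | at least $n^{-1/2-\varepsilon}$ |

The first two rows are standard; see Zhang et al. (2017) and Zhuang & Lederer (2017). Thus, in the worst case, no regularizer in the class improves on the exponent of the plain lasso.

The design is a random projection of a submatrix of the Walsh–Hadamard matrix. The rows of the submatrix are indexed by the $\ell$-subsets of a ground set. Each target corresponds to a partition of the ground set into $\ell$ blocks, and it represents a signed indicator of the subsets that meet every block once. By a polarization identity, this indicator is a combination of only $2^\ell$ columns. By Brégman's inequality for permanents, two partitions typically share at most a fraction of about $e^{-\ell}$ of these subsets. The gap between $2^\ell$ and $e^\ell\approx\sqrt n$ separates the fast rate from the slow rate.

For this family of targets, the bound on $M$ is sharp up to the constant in the exponent. The family has $n^{O(\log\log n)}$ members, so the gauge of their symmetric convex hull is a linear program of that size. The penalty bound for this gauge gives $d(\widehat\Lambda)=O(n^{1/4})$ in linear regression.

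The next result shows that the sparsity in Theorem 2 must grow with $n$. Consider the latent group regularizer
$$u_k(\Lambda):=\inf\Big\{\sum_{|S|=k}\|X\Lambda_S\|_2:\ \Lambda=\sum_{|S|=k}\Lambda_S,\ \operatorname{supp}\Lambda_S\subset S\Big\},$$
which is $(p^k+p,k,0)$-representable.

**Lemma 1 (bounded sparsity).** *Consider linear regression with any $X\in[-1,1]^{n\times p}$, $p\ge2$, and $1\le k\le p$. There is an $r=r(n,p,k)$ such that, if $\|\Lambda^*\|_0\le k$ and $\|\Lambda^*\|_1\le1$, then with probability at least $1-1/p$ the MRLE with regularizer $u_k$ satisfies*
$$\frac1n\,d(\widehat\Lambda)\le C\Big\{\frac{k\log p}n+\Big(\frac{k\log p}{n}\Big)^{2/3}\Big\}$$
*for a universal constant $C$.*

Hence no construction with 2-sparse targets can yield Theorem 2.

### 3.2. Tensor Response Regression

Consider tensor response regression with an orthonormal design and independent standard normal noise. Equivalently, we observe $Y=\Lambda^*+E$, where all tensors have order $L\ge2$ and side length $D\ge2$. The targets are $\Lambda^*=x_1\otimes\dots\otimes x_L$ with $x_l\in\{\pm1\}^D$. There are at most $2^{LD}$ of them, so exhaustive search has loss $O(LD)$.

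**Theorem 3 (rank-one tensors).** *Let $u$ be $(M,b,q)$-representable, let $\lambda:=\log\{3bM(q+1)D\}$, and set*
$$B:=\frac{D^L}{b^2\lambda^{L+1}}\quad\text{if }q=0,\qquad B:=\frac{\min\{D^L/b^2,\ D^{\lceil L/2\rceil}\}}{\lambda^{L+1}}\quad\text{if }q\ge1 .$$
*There is a target of the above form such that, with probability at least $1-C_L\log^2(D)/B$, every MRLE for every $r>0$ satisfies $d(\widehat\Lambda)\ge c_LB$. The constants depend only on $L$.*

Suppose that $b$ is bounded and that $M$ and $q$ are polynomial in $D$. Without a nuclear norm, no regularizer improves on the raw data by more than logarithmic factors. With nuclear norms, the best rate is $D^{\lceil L/2\rceil}$ up to logarithms. This rate is attained by the nuclear norm of a balanced unfolding, by the usual bounds for matrices (Koltchinskii et al., 2011). No polynomial number of other unfoldings, linear transforms, or latent decompositions can improve its exponent.

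## 4. Discussion

Penalty bounds are optimal, up to arbitrarily small powers of $n$, for a class of convex regularizers that includes all linear and second-order cone programs of polynomial size. This remains true if the regularizer is adapted to the design and tuned by an oracle.

The results have three limits. First, they concern regularized likelihood estimators, not all efficient algorithms. Second, they do not cover general semidefinite constraints of large dimension. For third-order tensors, such constraints are known to improve on unfoldings in the related completion problem (Barak & Moitra, 2016). Third, the targets in Theorem 2 have polynomial sparsity. Lemma 1 excludes bounded sparsity, and we do not know whether sparsity $n^{o(1)}$ suffices.

## Appendix A. Proof of Theorem 1

We begin with the geometric statement. Let $\zeta$ be uniform on $\{\pm1\}^N$, and define
$$h_t(z):=\sup\big\{\langle z,\mu(\Lambda)\rangle:\ u(\Lambda)\le t,\ \|\mu(\Lambda)\|_2\le2\sqrt N\big\}.$$

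**Lemma A1 (width of sublevel sets).** *Let $u$, $(\mu_x)$, and $K$ be as in Theorem 1, and let $t\in\mathbb R$. Suppose that for every $x\in\mathcal X$ there is a $\Lambda'_x$ with $u(\Lambda'_x)<t$ and $\|\mu(\Lambda'_x)-\mu_x\|_2\le\sqrt N/2$. Then, for a universal $c_0>0$,*
$$\mathbb E\,h_t(\zeta)\ge c_0N/K-4\sqrt N .$$

*Proof.* We first pass to a finite program. Duality then decomposes its slack function. Finally, we correlate this decomposition with $\langle\zeta,\mu_x\rangle$.

*Step 1 (finite program).* For each $x$, choose $\gamma_x$ such that the objective in (1) at $(\Lambda'_x,\gamma_x)$ is below $t$. If $q=0$, let $\mathcal X^+:=\mathcal X$. If $q\ge1$, let $\mathcal X^+:=\mathcal X\cup\{o\}$ with $(\Lambda'_o,\gamma_o):=0$; the objective at $o$ is $0<t$. For $x\in\mathcal X^+$, put
$$c_x:=\mu(\Lambda'_x),\quad v_{i,x}:=A_i(\Lambda'_x,\gamma_x),\quad W_x:=A_0(\Lambda'_x,\gamma_x),\quad U_x:=\sum_{i=1}^Mu_i(v_{i,x}).$$
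For $q=0$, read $W_x=0$. Define $M+N+1$ maps on $\mathcal X^+$, each with at most $b+1$ coordinates:
$$\phi_i(x):=\big(v_{i,x},u_i(v_{i,x})\big),\qquad\phi_{M+j}(x):=(c_{x,j},c_{x,j}^2),\qquad\phi_{M+N+1}(x):=\|c_x\|_2^2,$$
where $i\le M$ and $j\le N$.

Let $\mathcal H$ be the set of real weights $\psi=(\psi_x)_{x\in\mathcal X^+}$ with sum one; negative weights are allowed. Write $\psi[\phi]:=\sum_x\psi_x\phi(x)$. Let $\Psi\subset\mathcal H$ be defined by the constraints
$$\psi[\phi_i]\in\operatorname{conv}\phi_i(\mathcal X^+)\ \text{ for all }i,\qquad\psi[U]+\|\psi[W]\|_*\le t .$$

Take $\psi\in\Psi$. Since epigraphs are convex, $u_i(\psi[v_i])\le\psi[u_i(v_i)]$. Using the latent variable $\psi[\gamma]$ in (1) therefore gives $u(\psi[\Lambda'])\le t$. Similarly,
$$\|\psi[c]\|_2^2\le\sum_j\psi[c_j^2]=\psi[\|c\|_2^2]\le4N .$$
Consequently,
$$g(\zeta):=\sup_{\psi\in\Psi}\langle\zeta,\psi[c]\rangle\quad\text{satisfies}\quad g\le h_t,\qquad|g|\le2N .$$

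*Step 2 (decomposition).* Fix $\zeta$. The polytope constraints are finitely many affine inequalities. Every point mass satisfies them and satisfies the remaining constraint strictly. By (D1), there are $\alpha\ge0$ and affine functions $l_i$, nonnegative on $\phi_i(\mathcal X^+)$, such that
$$g(\zeta)=\sup_{\psi\in\mathcal H}\Big\{\langle\zeta,\psi[c]\rangle+\sum_il_i(\psi[\phi_i])+\alpha\big(t-\psi[U]-\|\psi[W]\|_*\big)\Big\}.$$
We have $\alpha\|W\|_*=\max_{\|V\|_{\rm op}\le\alpha}\langle V,W\rangle$. By (D2), the identity thus remains true with $\alpha\|\psi[W]\|_*$ replaced by $\langle V,\psi[W]\rangle$ for some $V$ with $\|V\|_{\rm op}\le\alpha$.

The expression in braces is then affine and bounded above on the affine space $\mathcal H$, hence constant. Evaluating it at point masses gives, for all $x\in\mathcal X^+$,
$$g(\zeta)-\langle\zeta,c_x\rangle+F_0(\zeta,x)=\sum_{i=1}^{M+N+2}F_i(\zeta,x),\tag{2}$$
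where
$$F_0:=\langle V(\zeta),W_x\rangle,\qquad F_{M+N+2}:=\alpha(\zeta)(t-U_x),$$
and $F_i:=l_i(\phi_i(x))$ otherwise, with $l_i$ depending on $\zeta$. Each $F_i$ with $i\ge1$ is nonnegative. Each is also a sum of at most $b+2$ products of a function of $\zeta$ and a function of $x$.

If $q=0$, then $F_0=0$. If $q\ge1$, then (2) at $x=o$ gives $\alpha t\le g$. Since $\|W_x\|_*\le t$, this implies $|F_0|\le g$.

From now on, $x$ is uniform on $\mathcal X$ and independent of $\zeta$. Put $\bar g:=(\mathbb Eg^2)^{1/2}$. In both cases, (2) yields
$$0\le F_i\le6N\quad(i\ge1),\qquad\sum_{i\ge1}\mathbb EF_i\le2\bar g .\tag{3}$$

*Step 3 (correlation).* The assumption of the lemma implies $\langle\mu_x,c_x\rangle\ge N/2$. Multiplying (2) by $\langle\zeta,\mu_x\rangle$ and taking expectations gives
$$\frac N2\le\mathbb E[\langle\zeta,\mu_x\rangle g]+\mathbb E[\langle\zeta,\mu_x\rangle F_0]-\sum_{i\ge1}\mathbb E[\langle\zeta,\mu_x\rangle F_i].\tag{4}$$

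The first term equals $\langle\mathbb E[g\zeta],\mathbb E\mu_x\rangle$. Bessel's inequality gives $\|\mathbb E[g\zeta]\|_2\le\bar g$, and the spread condition gives $\|\mathbb E\mu_x\|_2\le\kappa+\delta\sqrt N\le2\kappa$. The term is thus at most $2\kappa\bar g$.

The second term vanishes for $q=0$. For $q\ge1$, put $V_j:=\mathbb E[\zeta_jV(\zeta)]$. By Bessel's inequality, $\sum_jV_jV_j^\top$ and $\sum_jV_j^\top V_j$ are both bounded by $(\mathbb E\alpha^2)I\preceq(\bar g/t)^2I$. Therefore,
$$\mathbb E[\langle\zeta,\mu_x\rangle F_0]=\mathbb E_x\Big\langle\sum_j\mu_{x,j}V_j,W_x\Big\rangle\le\tau_q\bar g .$$

For the sum, put $Q_i:=\mathbb E[F_i\,\zeta\mu_x^\top]$. By independence and the product structure of $F_i$, this matrix has rank at most $b+2$. Hence
$$\big|\mathbb E[\langle\zeta,\mu_x\rangle F_i]\big|=|\operatorname{tr}Q_i|\le(b+2)\|Q_i\|_{\rm op}.$$
Let $\delta_0:=1/(1000bMN^2)$ and $\beta:=\sqrt{2\log(2/\delta_0)}$, and fix unit vectors $v,z$. By Hoeffding's inequality and the spread condition, $|\langle v,\zeta\rangle\langle z,\mu_x\rangle|\le\beta\kappa$ outside an event of probability at most $2\delta_0$. The product is always at most $N$. With (3), we obtain
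$$\|Q_i\|_{\rm op}\le\beta\kappa\,\mathbb EF_i+12N^2\delta_0 .$$
Since $b+2\le3b$ and $M+N+2\le4MN$, the sum in (4) is at most $6b\beta\kappa\bar g+N/4$ in absolute value.

Altogether,
$$N/4\le(2\kappa+\tau_q+6b\beta\kappa)\,\bar g,$$
so that $\bar g\ge c_0N/K$. Lemma C1 gives $\operatorname{Var}g\le16N$. Also $\mathbb Eg\ge0$, because $g$ is a support function. Hence $\mathbb Eh_t\ge\mathbb Eg\ge\bar g-4\sqrt N$. ∎

*Proof of Theorem 1.* We reduce the loss to a Euclidean distance, choose the target, and then contradict the optimality of the estimator. Constants depend only on the exponential family.

*Step 1 (curvature).* Let $T_j$ be $m^{-1/2}$ times the sum of the responses that belong to row $j$ of $Z$. Put $A(\mu):=m\sum_ja(\mu_j/\sqrt m)$. Up to a constant, the log-likelihood is $\langle T,\mu(\Lambda)\rangle-A(\mu(\Lambda))$. With $\mu^*:=\mu(\Lambda^*)$,
$$d(\Lambda)=A(\mu(\Lambda))-A(\mu^*)-\langle\nabla A(\mu^*),\mu(\Lambda)-\mu^*\rangle .$$

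The assumption on $m$ provides constants $0<a_-\le a_+$ such that $a_-I\preceq\nabla^2A\preceq a_+I$ on the centered ball of radius $2\sqrt N$. In particular, for every target in the family, the noise $\xi:=T-\nabla A(\mu^*)$ has independent centered coordinates with
$$a_-\le\mathbb E\xi_j^2\le a_+,\qquad\mathbb Ee^{w\xi_j}\le e^{a_+w^2/2}\quad(|w|\le1).\tag{5}$$

Set $\rho:=c_1\sqrt N/K$, with $c_1\le1/2$ to be chosen. By convexity, $\|\mu(\Lambda)-\mu^*\|_2>\rho$ implies $d(\Lambda)\ge a_-\rho^2/2$. It thus suffices to exclude MRLEs with $\|\mu(\widehat\Lambda)-\mu^*\|_2\le\rho$.

*Step 2 (choice of the target).* Define
$$t_x:=\inf\{u(\Lambda):\|\mu(\Lambda)-\mu_x\|_2\le\rho\}\in[-\infty,\infty].$$
Choose $\Lambda^*=\Lambda_x$ for an $x$ that maximizes $t_x$, and call the maximum $t^*$. If $t^*=\infty$, there is nothing to prove. Otherwise, Lemma A1 applies to every real $t>t^*$.

We may assume that $K^2/N$ is below a small constant, since the theorem is otherwise vacuous for large $C$. Lemmas A1 and C1 then give
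$$\mathbb Eh_t(\xi)\ge3c_2N/K,\qquad\operatorname{Var}h_t(\xi)\le CN\log^2(3N),$$
where $c_2>0$ does not depend on $c_1$. By (5), the variances of $\langle\xi,\mu^*\rangle$ and $\|\xi\|_2^2$ are $O(N)$. Chebyshev's inequality shows that, with the probability stated in the theorem,
$$\inf_{t>t^*}h_t(\xi)\ge\frac{2c_2N}K,\qquad\langle\xi,\mu^*\rangle\le\frac{c_2N}K,\qquad\|\xi\|_2^2\le2a_+N .\tag{6}$$
The infimum requires no union bound, because $h_t$ is monotone in $t$.

*Step 3 (optimality).* Assume (6). Suppose that for some $r>0$, an MRLE satisfies $\|\widehat\mu-\mu^*\|_2\le\rho$, where $\widehat\mu:=\mu(\widehat\Lambda)$. Then $u(\widehat\Lambda)\ge t^*$.

Let $t>t^*$, and take $\Lambda$ with $u(\Lambda)\le t$ and $\|\mu(\Lambda)\|_2\le2\sqrt N$. The function $u$ is convex, so optimality along the segment from $\widehat\Lambda$ to $\Lambda$ gives
$$\langle T-\nabla A(\widehat\mu),\mu(\Lambda)-\widehat\mu\rangle\le r\big(t-u(\widehat\Lambda)\big).$$
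We have $\|\nabla A(\widehat\mu)-\nabla A(\mu^*)\|_2\le a_+\rho$ and $\|\mu(\Lambda)-\widehat\mu\|_2\le4\sqrt N$. Taking the supremum over $\Lambda$ yields
$$h_t(\xi)\le\langle\xi,\mu^*\rangle+\rho\|\xi\|_2+4a_+\rho\sqrt N+r\big(t-u(\widehat\Lambda)\big).$$
Letting $t\downarrow t^*$ and using (6), we find $c_2\le c_1(\sqrt{2a_+}+4a_+)$. This is false for small enough $c_1$. ∎

## Appendix B. Proofs of the Example Results

We first construct the sparse family. Let $s\ge4$ and $\ell\ge s^2$ be integers, and let $\Omega$ be the collection of $\ell$-subsets of $\{1,\dots,s\ell\}$. Then $s^\ell\le|\Omega|\le(es)^\ell$. Let $H$ be the matrix with rows $\omega\in\Omega$, columns $v\in\{\pm1\}^{s\ell}$, and entries
$$H_{\omega,v}:=|\Omega|^{-1/2}\prod_{i\in\omega}v_i .$$
Its columns are unit vectors.

Let $\mathcal X$ consist of the pairs $x=(\pi,\sigma)$, where $\pi:\{1,\dots,s\ell\}\to\{1,\dots,\ell\}$ takes every value $s$ times and $\sigma\in\{\pm1\}^{s\ell}$. Call $\omega$ a *transversal* of $\pi$ if it meets every block $\pi^{-1}(j)$ exactly once. Define unit vectors $\nu_x\in\mathbb R^\Omega$ by
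$$\nu_x(\omega):=s^{-\ell/2}\,\mathbf 1\{\omega\text{ is a transversal of }\pi\}\prod_{i\in\omega}\sigma_i .$$

**Lemma B1 (sparse and almost orthogonal vectors).** *Let $\eta\in(0,1)$ and $\vartheta:=(s!)^{1/s}/s$.*

1. *For each $x$, there is a vector $\beta_x$ with $\|\beta_x\|_0=2^\ell$, $\|\beta_x\|_1=1$, and $H\beta_x=(s^\ell/|\Omega|)^{1/2}\nu_x$.*
2. *It holds that $\mathbb E_x\nu_x\nu_x^\top=I/|\Omega|$.*
3. *For each $x$,*
$$\mathbb P_{x'}\big(|\langle\nu_x,\nu_{x'}\rangle|>\vartheta^{(1-\eta)\ell}\big)\le2^\ell(s^2/\ell)^{\eta\ell}.$$

*Proof.* *Part 1.* We use the polarization identity behind the formula of Glynn (2010). For $w\in\{\pm1\}^\ell$, give the column $v=(\sigma_iw_{\pi(i)})_i$ the coefficient $2^{-\ell}\prod_jw_j$. These $2^\ell$ columns are distinct, and
$$(H\beta_x)_\omega=|\Omega|^{-1/2}\prod_{i\in\omega}\sigma_i\cdot2^{-\ell}\sum_w\prod_{j=1}^\ell w_j^{\,1+|\omega\cap\pi^{-1}(j)|}.$$
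The average over $w$ is one if $\omega$ meets every block an odd number of times, and zero otherwise. Since $|\omega|=\ell$, the first case occurs exactly for transversals.

*Part 2.* Averaging over $\sigma$ removes the off-diagonal entries. The diagonal entries are equal by symmetry and sum to one.

*Part 3.* Let $P_{jj'}:=|\pi^{-1}(j)\cap\pi'^{-1}(j')|$. The number of common transversals of $\pi$ and $\pi'$ is the permanent of $P$. Hence $|\langle\nu_x,\nu_{x'}\rangle|\le s^{-\ell}\operatorname{per}P$.

All rows of $P$ sum to $s$. Call a row *bad* if it has an entry larger than one, and suppose that there are $k$ bad rows. Expand the permanent along these rows, and apply (D6) to the remaining zero–one matrices. Since $(j!)^{1/j}$ increases in $j$,
$$s^{-\ell}\operatorname{per}P\le s^{-\ell}s^k(s!)^{(\ell-k)/s}=\vartheta^{\ell-k}.$$
It remains to bound the probability of at least $k_0:=\lceil\eta\ell\rceil$ bad rows.

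A row is bad if two elements of its block have the same label under $\pi'$. There are at most $2^\ell(s^2/2)^{k_0}$ ways to choose $k_0$ blocks and one pair in each. Reveal the labels of these disjoint pairs successively. Given the past and the label of the first element of a pair, the second element has the same label with probability at most
$$\frac{s-1}{s\ell-2\ell+1}\le\frac2\ell .$$
The union bound gives $2^\ell(s^2/\ell)^{k_0}$, as required. ∎

*Proof of Theorem 2.* We project the vectors of Lemma B1, scale them, and apply Theorem 1. Throughout, $n$ is large, and implicit constants may depend on $\varepsilon$, $J$, and the exponential family.

*Step 1 (parameters).* Put $\eta:=\varepsilon/8$. By Stirling's formula, $\vartheta\to1/e$ as $s\to\infty$. Fix an integer $s\ge e^{4J+4}$ with $\vartheta\le e^{-(1-\eta)}$, and set
$$\ell:=\lfloor\tfrac12\log n\rfloor,\qquad N:=\lfloor e^{(1-2\eta)\ell}\rfloor,\qquad m:=\lfloor n/N\rfloor,\qquad p:=2^{s\ell}\le n^s .$$
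Then
$$N\asymp n^{1/2-\eta},\quad m/N\to\infty,\quad\vartheta^{(1-\eta)\ell}\le1/N,\quad|\Omega|\ge8N^2n^{2J},\quad\log|\mathcal X|\le s\ell\log(2\ell).$$

*Step 2 (projection).* Let $G\in\mathbb R^{N\times\Omega}$ have independent standard normal entries. Each entry of $GH$ is standard normal. With probability at least $9/10$, all of them are therefore bounded in absolute value by
$$K_0:=\sqrt{2\log(20Np)}=O(\sqrt\ell).$$
By Lemma B1, Lemma C2 applies with $\delta_1:=2^\ell(s^2/\ell)^{\eta\ell}$ and $\lfloor n^J\rfloor$ in place of $q$. Its conclusion holds with probability tending to one. Fix a $G$ with both properties.

The vectors $\mu_x:=\sqrt N\,G\nu_x/\|G\nu_x\|_2$ are then $(\kappa,\delta)$-spread with
$$\kappa=O(\log n),\qquad\delta=N\delta_1=n^{-(\eta/2)\log\log n+O(1)}.$$
Moreover, $\tau_q=O(\sqrt{\log n})$ for all $q\le n^J$, since $\tau_q$ increases in $q$.

*Step 3 (design and targets).* Let $Z:=GH/K_0$. Let $X$ consist of $m$ copies of $Z$ and $n-mN$ zero rows. Its entries lie in $[-1,1]$.

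The vector $\mu(\beta_x)$ is a positive multiple of $\mu_x$. Using $\|G\nu_x\|_2^2\ge N/4$ and $mN\ge n/2\ge e^{2\ell}/2$, we find
$$\|\mu(\beta_x)\|_2^2=\frac{m\,s^\ell\|G\nu_x\|_2^2}{|\Omega|K_0^2}\ge\frac{e^{\ell}}{8K_0^2}\ge N .$$
Thus $\mu_x=\mu(\Lambda_x)$, where $\Lambda_x$ is $\beta_x$ multiplied by a number in $(0,1]$. It follows that $\|\Lambda_x\|_1\le1$ and
$$\|\Lambda_x\|_0=2^\ell\le n^{(\log2)/2}\le n^{0.35}.$$

*Step 4 (conclusion).* Since $M\le n^{(\eta/4)\log\log n}$ and $b\le n^\eta$, the condition on $\delta$ in Theorem 1 holds. Furthermore, $K=O(n^\eta\log^2n)$, so that
$$N/K^2\gtrsim n^{1/2-3\eta}/\log^4n .$$
Because $3\eta<\varepsilon<1/10$, Theorem 1 gives the stated loss and probability. ∎

*Proof of Lemma 1.* Write $\xi:=y-X\Lambda^*$, $\Delta:=X(\widehat\Lambda-\Lambda^*)$, and $X\Lambda^*=Rv$ with a unit vector $v$ and $0\le R\le\sqrt n$. Let
$$\Gamma:=\sqrt{k+1}+\sqrt{2(k+1)\log p},\qquad r:=2\Gamma+(\sqrt n\,\Gamma^2)^{1/3}.$$
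Consider the subspaces spanned by $v$ and $k$ columns of $X$. By (D4) and a union bound, with probability at least $1-1/p$, the projection of $\xi$ onto each of them has norm at most $\Gamma$. We work on this event.

Take an optimal decomposition of $\widehat\Lambda$ in the definition of $u_k$. Write $X\widehat\Lambda_S=\alpha_Sv+w_S$ with $w_S\perp v$, and put $U:=u_k(\widehat\Lambda)$. Since $u_k(\Lambda^*)\le R$, comparing objective values gives
$$\tfrac12\|\Delta\|_2^2+r(U-R)\le\langle\xi,\Delta\rangle .\tag{7}$$
The right-hand side is at most $\Gamma(U+R)$, so $U\le3R$.

Put $E_0:=\sum_S(\|X\widehat\Lambda_S\|_2-\alpha_S)\ge0$. Then $U-R=E_0+\langle v,\Delta\rangle$. Moreover,
$$\|w_S\|_2^2\le2\|X\widehat\Lambda_S\|_2\big(\|X\widehat\Lambda_S\|_2-\alpha_S\big),$$
so that $\sum_S\|w_S\|_2\le\sqrt{6RE_0}$ by the Cauchy–Schwarz inequality. Since $\Delta=\langle v,\Delta\rangle v+\sum_Sw_S$, inequality (7) yields
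$$\tfrac12\|\Delta\|_2^2\le(r+\Gamma)\|\Delta\|_2+\Gamma\sqrt{6RE_0}-rE_0\le(r+\Gamma)\|\Delta\|_2+\frac{3R\Gamma^2}{2r}.$$
As $\Gamma\le r$ and $R\Gamma^2\le r^3$, we conclude that $\|\Delta\|_2^2\le Cr^2$. ∎

*Proof of Theorem 3.* Apply Theorem 1 in the Gaussian case with $N=D^L$, $m=1$, $Z=I$, and $\delta=1/(1000bMN^2)$. Lemma C3 gives
$$K^2\le C_L\big(b^2\lambda^{L+1}+\mathbf 1\{q\ge1\}D^{\lfloor L/2\rfloor}\lambda^L\big).$$
Hence $N/K^2\ge c_LB$. ∎

## Appendix C. Empirical Process Terms

**Lemma C1 (control of the noise).** *Let $h$ be the support function of a nonempty subset of the centered ball of radius $2\sqrt N$ in $\mathbb R^N$. Let $\xi$ have independent centered coordinates that satisfy (5). Then*
$$\operatorname{Var}h(\zeta)\le16N,\qquad\operatorname{Var}h(\xi)\le CN\log^2(3N),\qquad\mathbb Eh(\xi)\ge c\,\mathbb Eh(\zeta),$$
*where $c,C>0$ depend only on $a_-$ and $a_+$.*

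*Proof.* We may assume that the set is closed. Let $v$ attain the supremum at $\xi$, and let $\xi'$ be an independent copy of $\xi$. Replacing $\xi_j$ by $\xi_j'$ decreases $h$ by at most $|v_j(\xi_j-\xi_j')|$. The Efron–Stein inequality in (D4) gives
$$\operatorname{Var}h(\xi)\le4N\,\mathbb E\max_j(\xi_j-\xi_j')^2 .$$
The exponential moments in (5) imply the second claim. The same inequality for $\zeta$ implies the first.

For the third claim, let $m_j$ be a median of $\xi_j$. Set $\zeta_j:=\operatorname{sign}(\xi_j-m_j)$, randomizing ties independently so that $\zeta_j$ is uniform. Then $\mathbb E[\xi_j\mid\zeta]=w_j\zeta_j$ with $w_j:=\mathbb E|\xi_j-m_j|$. Since $|m_j|\le w_j$, Hölder's inequality and (5) give
$$2w_j\ge\mathbb E|\xi_j|\ge\frac{(\mathbb E\xi_j^2)^{3/2}}{(\mathbb E\xi_j^4)^{1/2}}\ge2c .$$
By Jensen's inequality, $\mathbb Eh(\xi)\ge\mathbb Eh(w_1\zeta_1,\dots,w_N\zeta_N)$. The right-hand side is even and convex in each $w_j$, so it is at least $c\,\mathbb Eh(\zeta)$. ∎

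**Lemma C2 (random projection).** *Let $N\ge2$, $q\ge1$, and $|\Omega|\ge8N^2q^2$. Let $(\nu_x)_{x\in\mathcal X}$ be unit vectors in $\mathbb R^\Omega$ such that $\mathbb E_x\nu_x\nu_x^\top=I/|\Omega|$ and*
$$\mathbb P_{x'}\big(|\langle\nu_x,\nu_{x'}\rangle|>1/N\big)\le\delta_1\qquad\text{for all }x .$$
*Let $G\in\mathbb R^{N\times\Omega}$ be standard Gaussian. With probability at least $1-|\mathcal X|e^{-N/4}-2^{-N}-e^{-|\Omega|/4}$, we have $\|G\nu_x\|_2^2\ge N/4$ for all $x$, and the vectors $\mu_x:=\sqrt N\,G\nu_x/\|G\nu_x\|_2$ are $(\kappa,N\delta_1)$-spread with*
$$\kappa=8\sqrt{\log(4|\mathcal X|)},\qquad\tau_q\le4+4\sqrt{2\log(q+Nq)} .$$

*Proof.* *Step 1 (norms).* The Chernoff bound $\mathbb P(\chi^2_N<N/4)\le e^{-N/4}$ and a union bound give the first claim. On this event, $\mu_x$ is $G\nu_x$ multiplied by a number in $(0,2]$.

*Step 2 (spread).* Call $(x_1,\dots,x_N)$ *separated* if $|\langle\nu_{x_i},\nu_{x_j}\rangle|\le1/N$ for all $i\ne j$. For such a tuple and any signs $w_j$, we have $\|\sum_jw_j\nu_{x_j}\|_2^2\le2N$. There are at most $(2|\mathcal X|)^N$ choices of tuples and signs. By (D4), with probability at least $1-2^{-N}$, all of them satisfy
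$$\Big\|G\sum_jw_j\nu_{x_j}\Big\|_2\le\sqrt{2N}\Big(\sqrt N+\sqrt{2N\log(4|\mathcal X|)}\Big)\le\frac{N\kappa}2 .\tag{8}$$

Suppose that, for some unit vector $z$, the set $\{x:|\langle z,\mu_x\rangle|>\kappa\}$ has probability larger than $N\delta_1$. We can then pick a separated tuple from it greedily, because each choice excludes a set of probability at most $\delta_1$. With $w_j:=\operatorname{sign}\langle z,\mu_{x_j}\rangle$, we get
$$\Big\langle z,G\sum_jw_j\nu_{x_j}\Big\rangle>N\kappa/2,$$
which contradicts (8).

*Step 3 (matrix coefficients).* The rows of $V_1,\dots,V_N$ span at most $Nq$ dimensions, so we may assume that the $V_j$ have $Nq$ columns. The admissible tuples $V$ then form the unit ball of a norm on a space of dimension $N^2q^2$. This ball has a $1/2$-net with at most $5^{N^2q^2}$ points. Put
$$\Phi(V,G):=\mathbb E_x\Big\|\sum_j(G\nu_x)_jV_j\Big\|_{\rm op}.$$

Fix an admissible $V$. By (D3), $\mathbb E_G\Phi\le\sqrt{2\log(q+Nq)}$. Since $\|\sum_jv_jV_j\|_{\rm op}\le\|v\|_2$ for all $v$,
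$$|\Phi(V,G)-\Phi(V,G')|\le\mathbb E_x\|(G-G')\nu_x\|_2\le\|G-G'\|_F/\sqrt{|\Omega|}.$$
By (D4), $\Phi$ exceeds its mean by more than one with probability at most $e^{-|\Omega|/2}$. The union over the net has probability at most $e^{-|\Omega|/4}$. As $\Phi$ is a seminorm in $V$, passing from the net to the ball costs a factor two. Passing from $G\nu_x$ to $\mu_x$ costs another factor two. ∎

**Lemma C3 (rank-one sign tensors).** *Let $\mu_x=x_1\otimes\dots\otimes x_L$ with $x_l\in\{\pm1\}^D$. For $\delta\le e^{-2}$, this family is $(\kappa,\delta)$-spread with $\kappa=e\log^{L/2}(1/\delta)$. For $q\ge1$,*
$$\tau_q\le C_L\,D^{\lfloor L/2\rfloor/2}\log^{L/2}(2qD).$$

*Proof.* For a unit vector $z$, the function $\langle z,\mu_x\rangle$ is a polynomial of degree $L$ in independent signs, and it has second moment one. The first claim follows from (D5) and Markov's inequality with moment $\log(1/\delta)$.

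For the second claim, we iterate the matrix Khintchine inequality, following Haagerup & Pisier (1993). As above, we may assume that the matrices $V_{j_1\dots j_L}$ have $Nq$ columns, where $N=D^L$. For $S\subset\{1,\dots,L\}$, let $V_{[S]}$ be the block matrix with these matrices as blocks, block rows indexed by $(j_l)_{l\in S}$, and block columns indexed by $(j_l)_{l\notin S}$.

Apply (D3) successively to $x_1,\dots,x_L$, bounding each maximum by a sum. This gives
$$\mathbb E_x\Big\|\sum_j\mu_{x,j}V_j\Big\|_{\rm op}\le\{2\log(2N^2q)\}^{L/2}\sum_S\|V_{[S]}\|_{\rm op}.$$
Each block row and each block column of $V_{[S]}$ has operator norm at most one. Hence
$$\|V_{[S]}\|_{\rm op}^2\le\min\{D^{|S|},D^{L-|S|}\}\le D^{\lfloor L/2\rfloor}.\qquad∎$$

## Appendix D. Notation and Standard Results

We write $\|\cdot\|_0$ for the number of nonzero entries. The operator, nuclear, and Frobenius norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, and $\|\cdot\|_F$. Matrices carry the trace inner product. Logarithms are natural.

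**(D1) Lagrange multipliers** (Rockafellar, 1970, Theorem 28.2). Consider the maximization of a linear function over an affine space under finitely many real-valued convex inequality constraints. Suppose that the optimal value is finite and that some feasible point satisfies all non-affine constraints strictly. Then there are nonnegative multipliers for which the supremum of the Lagrangian over the affine space equals the optimal value.

**(D2) Minimax theorem** (Rockafellar, 1970, Corollary 37.3.2). Let $F(\psi,V)$ be affine in each argument. Let $\psi$ range over a finite-dimensional affine space and $V$ over a nonempty compact convex set of matrices. Then $\sup_\psi\min_VF=\min_V\sup_\psi F$.

**(D3) Matrix series** (Tropp, 2015, Theorem 4.1.1). For fixed $d_1\times d_2$ matrices $B_j$ and independent uniform signs or standard normal variables $w_j$,
$$\mathbb E\Big\|\sum_jw_jB_j\Big\|_{\rm op}\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_jB_jB_j^\top\Big\|_{\rm op},\Big\|\sum_jB_j^\top B_j\Big\|_{\rm op}\Big\}^{1/2}.$$

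**(D4) Concentration** (Boucheron et al., 2013, Theorems 3.1 and 5.6). If $F$ is a square-integrable function of independent variables and $F^{(j)}$ is obtained by resampling the $j$th variable, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})_+^2$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(D5) Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $F$ of degree at most $L$ in independent uniform signs satisfies $(\mathbb E|F|^k)^{1/k}\le(k-1)^{L/2}(\mathbb EF^2)^{1/2}$ for all real $k\ge2$.

**(D6) Permanents** (Brégman, 1973). A square zero–one matrix with positive row sums $s_j$ has permanent at most $\prod_j(s_j!)^{1/s_j}$.
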